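# Estimating tail probabilities of eigenvalue-to-trace ratios of a Wishart matrix with uniformly vanishing relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha$ be the probability that the ratio of the sum of the $k$ largest eigenvalues to the trace of a white Wishart matrix exceeds a given threshold. We construct an unbiased importance sampling estimator whose relative variance is at most $C/\ln(1/\alpha)$ whenever $\alpha\le\alpha_0$. The constants $C$ and $\alpha_0$ depend only on $k$ and on the Dyson index $\beta>0$, so the bound is uniform in the sample size, the dimension and the threshold. For fixed $k$, one replication has cost linear in the dimension. The estimator of He and Xu was known to be logarithmically efficient for $k=1$, proportional dimensions and a fixed threshold; we show that its relative variance stays bounded away from zero there. Our bound also holds for the largest eigenvalue itself.

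## 1. Introduction

Let $\mathbf X$ be an $n\times p$ data matrix whose rows are independent centered Gaussian vectors with covariance $\sigma^2I_p$, either real ($\beta=1$) or complex ($\beta=2$). Since $\mathbf X^H\mathbf X$ and $\mathbf X\mathbf X^H$ have the same nonzero eigenvalues, we assume $p\le n$. Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\mathbf X^H\mathbf X/\sigma^2$. For $1\le k<p$ and $x\in(k,p)$, put
$$
U^k_{n,p}=\frac{\lambda_1+\dots+\lambda_k}{(\lambda_1+\dots+\lambda_p)/p},\qquad \alpha=\Pr(U^k_{n,p}>x).
$$
Our aim is to compute $\alpha$ with small relative error when $\alpha$ is small.

The statistic $U^1_{n,p}$ gives the likelihood ratio test of sphericity against a rank-one perturbation when $\sigma^2$ is unknown [3]. More generally, $U^k_{n,p}/p$ is the share of variance explained by the first $k$ principal components. Exact and geometric formulas for $k=1$ appear in [5, 10], and a corrected Tracy–Widom approximation appears in [15]. The experiments in [7] show that Tracy–Widom approximations can have large relative errors in the tail.

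Importance sampling for Wishart eigenvalues was introduced by Jiang, Leder and Xu [9], who treated $\lambda_1$ at thresholds proportional to $n$. In our labelling, their relative variance tends to zero if $n/p^{5/3}\to\infty$ and is bounded if $p^{5/3}=O(n)$. For proportional $n$ and $p$ they proved logarithmic efficiency and left strong efficiency open [9, Remark 6]. Ma and Wang [13, 14] obtained analogous results for the Jacobi ensemble, again with strong efficiency only for very unbalanced dimensions.

The closest work is that of He and Xu [7], who adapted this method to $U^1_{n,p}$. They proved logarithmic efficiency for $\beta\in\{1,2\}$, $p/n\to\gamma$ and fixed $x>(1+\sqrt\gamma)^2$, which bounds the relative variance by $e^{o(n)}$. They also proposed an algorithm for $k\ge2$, without an efficiency guarantee.

We construct a different estimator, whose relative variance in that setting is $O(1/n)$. More generally, for fixed $k$ and $\beta$, its relative variance is at most $C/\ln(1/\alpha)$ for all $n,p,x$ such that $\alpha$ is below a constant. This covers bounded $p$, arbitrary aspect ratios, thresholds approaching the spectral edge and thresholds approaching $p$. As in [7, 9], we separate the largest eigenvalues from the others. We then integrate out the trace and change the degrees of freedom of every entry in the bidiagonal model of the remaining eigenvalues.

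Section 2 describes the estimator and states Theorem 1. Section 3 compares it with the estimator of [7]. Section 4 extends the result to $\lambda_1$, and Section 5 contains the proofs of the two theorems.

## 2. Importance sampling estimation

We allow any $\beta>0$ and set
$$
b=\beta/2,\quad m=n-k,\quad q=p-k,\quad d=2q-1,\quad a_0=b(n-p+1).
$$
Let $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$ and
$$
Z_j(a)=\int_{(0,\infty)^j}\Delta(u)^\beta\prod_{i=1}^ju_i^{a-1}e^{-u_i}\,du=\prod_{i=1}^j\frac{\Gamma(1+ib)\Gamma\{a+(i-1)b\}}{\Gamma(1+b)}.
$$
The unordered eigenvalues have density
$$
b^{bnp}Z_p(a_0)^{-1}\Delta(\lambda)^\beta\prod_{i=1}^p\lambda_i^{a_0-1}e^{-b\lambda_i},\tag{1}
$$
and (1) defines the model for general $\beta$.

The *relative variance* of an unbiased estimator $L$ of $\alpha$ is $\operatorname{var}(L)/\alpha^2$. As $\alpha\to0$, the estimator is *logarithmically efficient* if this quantity is at most $\alpha^{-o(1)}$; this property is called asymptotic efficiency in [7, 9]. It is *strongly efficient* if the relative variance is bounded, and it has *vanishing relative error* if the relative variance tends to zero [11]. In the last case a single replication satisfies $L/\alpha\to1$ in probability.

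**The bidiagonal model.** Let $\mathrm{Ga}(\mu)$ be the gamma law with shape $b\mu$ and rate $b$, which has mean $\mu$. Define $\bar y\in\mathbb R^d$ by
$$
\bar y_{2i-1}=m-i+1,\qquad \bar y_{2i}=q-i,
$$
so that $\sum_j\bar y_j=mq$. For $a\in\mathbb R^d$, let $\mathbf J(a)$ be the symmetric tridiagonal $2q\times2q$ matrix with zero diagonal and off-diagonal $a$. Square roots of vectors are taken coordinatewise.

We use the theorem of Dumitriu and Edelman [6] in the following form. If $W_j\sim\mathrm{Ga}(\bar y_j)$ are independent, then the squares of the $q$ positive eigenvalues of $\mathbf J(\sqrt W)$ follow (1) with $(m,q)$ in place of $(n,p)$. The spectrum is symmetric about zero, and these squares sum to $W_\bullet=\sum_jW_j$.

Let $D(y)=\det\{I-\mathbf J(\sqrt y)\}$ if this matrix is positive definite, and $D(y)=0$ otherwise. The leading and trailing principal minors satisfy
$$
D_j=D_{j-1}-y_jD_{j-2},\qquad D'_j=D'_{j+1}-y_jD'_{j+2},\tag{2}
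$$
with $D_{-1}=D_0=D'_{d+1}=D'_{d+2}=1$. Thus $D(y)=D_d$ if all $D_j$ are positive, and $D(y)=0$ otherwise.

**An integral representation.** Put
$$
t=\frac{mqx}{k(p-x)},\qquad \bar\lambda=\frac{\lambda_1+\dots+\lambda_k}{k}.
$$
Choosing which $k$ variables in (1) are the largest gives
$$
\alpha=\binom pk\frac{b^{b(np-mq)}Z_q(a_0)}{Z_p(a_0)}\int_{(0,\infty)^k}\Delta(\lambda)^\beta\prod_{i=1}^k\lambda_i^{b(m+q+1)-1}e^{-b\lambda_i}\;
\mathrm E\Big\{\mathbf 1\Big(\bar\lambda>\frac{tW_\bullet}{mq}\Big)\prod_{i=1}^kD(W/\lambda_i)^\beta\Big\}\,d\lambda.\tag{3}
$$
The vector $y=mqW/W_\bullet$ is a scaled Dirichlet vector, independent of $W_\bullet$. Substitute $\lambda_i=\ell_iW_\bullet/(mq)$ and integrate out $W_\bullet$. Then use the coordinates $s\in\mathbb R$ and $\zeta\in\mathbb R^{k-1}$ defined by
$$
\ell_i=te^s\nu_i,\qquad \nu_i=\frac{ke^{\zeta_i}}{e^{\zeta_1}+\dots+e^{\zeta_k}},\qquad \zeta_k=0,
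$$
for which $\prod_i d\ell_i/\ell_i=ds\,d\zeta$. With $\psi=-\sum_i\ln\nu_i\ge0$, we obtain
$$
\alpha=\int_0^\infty\!\!\int_{\mathbb R^{k-1}}F(s,\zeta)\,\mathrm E\prod_{i=1}^kD(y/\ell_i)^\beta\,d\zeta\,ds,\tag{4}
$$
where
$$
F(s,\zeta)=\binom pk\frac{Z_q(a_0)\Gamma(bnp)}{Z_p(a_0)\Gamma(bmq)}\,\Delta(\nu)^\beta e^{-b(m+q+1)\psi}\,\frac{\{te^s/(mq)\}^{b(np-mq)}}{\{1+kte^s/(mq)\}^{bnp}}.
$$

**The change of measure.** Let $t_\pm=(\sqrt m\pm\sqrt q)^2$. For $t>t_+$, define
$$
\omega=\sqrt{(t-t_+)(t-t_-)},\qquad \Lambda=\omega(t-t_+)/t,
$$
and put $\Lambda=0$ for $t\le t_+$. The number $\Lambda$ measures how rare the event is. For $t>t_+$, run (2) at the vector $\bar y/t$ and set
$$
\kappa_j=\frac{\bar y_j}{t}\,\frac{D_{j-2}D'_{j+2}}{D_d}=-\frac{\partial\ln D(y/t)}{\partial\ln y_j}\bigg|_{y=\bar y}.
$$
The other parameters are
$$
S_1=\sum_j\kappa_j,\qquad S_2=(m+S_1)(q+S_1)-tS_1,\qquad \hat y_j=\bar y_j-2k\kappa_j,
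$$
$$
\rho=b\{nx-k(m+q+k+2S_1)\},\qquad A_0=b(m+q+1+2S_1),\qquad A=A_0+\beta S_2.
$$
For $\zeta$ we use the density $g=(1-\Lambda^{-1})g_0+\Lambda^{-1}g_1$, where
$$
g_0(\zeta)=\frac{\Delta(\nu)^\beta e^{-A\psi}}{N(A)},\qquad N(A)=\frac{k^{kA+bk(k-1)}Z_k(A)}{\Gamma\{kA+bk(k-1)\}},\qquad g_1(\zeta)=\prod_{i<k}\frac{\sqrt A}{\pi(1+A\zeta_i^2)}.
$$
Here $g_0$ is the density of $(\ln(u_i/u_k))_{i<k}$ when $u$ has density proportional to the integrand of $Z_k(A)$. It can therefore be sampled from the randomly ordered eigenvalues of a $k\times k$ bidiagonal model. For $k=1$ the variable $\zeta$ is absent, $\nu_1=1$, and $g=g_0=g_1=1$.

**Algorithm 1.** Suppose that $\Lambda\ge4k$. One replication proceeds as follows.

- *Step 1.* Draw independent $W_j\sim\mathrm{Ga}(\hat y_j)$ and set $y=mqW/W_\bullet$.
- *Step 2.* Independently, draw $s$ from the exponential law with rate $\rho$ and $\zeta$ from $g$. Set $\ell_i=te^s\nu_i$.
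- *Step 3.* Return
$$
L=\frac{F(s,\zeta)\,\Pi(y)}{\rho e^{-\rho s}g(\zeta)}\prod_{i=1}^kD(y/\ell_i)^\beta,\qquad
\Pi(y)=\frac{\Gamma(bmq)}{\Gamma(b\sum_j\hat y_j)}\prod_{j=1}^d\frac{\Gamma(b\hat y_j)}{\Gamma(b\bar y_j)}\Big(\frac{y_j}{mq}\Big)^{k\beta\kappa_j}.
$$

We write $Q$ for the sampling measure. The factor $\Pi$ is the likelihood ratio of the two Dirichlet laws.

**Theorem 1.** *Fix $\beta>0$ and $k\ge1$. Whenever $\Lambda\ge4k$, Algorithm 1 is well defined and $\mathrm E_QL=\alpha$. There are constants $\alpha_0\in(0,1)$ and $C$, depending only on $\beta$ and $k$, with the following property. For all $n\ge p>k$ and all $x\in(k,p)$ such that $\alpha\le\alpha_0$, we have $\Lambda\ge4k$ and*
$$
\frac{\operatorname{var}_Q(L)}{\alpha^2}\le\frac{C}{\ln(1/\alpha)}.
$$
*If $p\to\infty$, $p/n\to\gamma\in[0,1]$ and $x>k(1+\sqrt\gamma)^2$ is fixed, the relative variance is $O(1/n)$.*

**Remark 1.** The proof gives a level $\Lambda_0=\Lambda_0(\beta,k)$ such that the bound holds for $\Lambda\ge\Lambda_0$, while $\alpha$ is bounded below for $\Lambda<\Lambda_0$. Using direct simulation in the latter case gives a bounded relative variance over all $n,p,x$. We have not made $\alpha_0$, $\Lambda_0$ or $C$ numerical. Algorithm 1 does not use them.

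**Remark 2.** The choice of $\hat y$ cancels the part of $\ln D$ that is linear in the variables $\ln y_j$. Linearizing a tridiagonal log-determinant is a familiar step in central limit theorems [1, 4]. Here we need exponential moments of the remainder, uniformly in the parameters. The component $g_1$ is a defensive mixture in the sense of Hesterberg [8].

## 3. Comparison with the earlier estimator

Our comparison is analytic; we report no simulations. For fixed $k$, Algorithm 1 uses $O(p)$ gamma variates, arithmetic operations and evaluations of standard functions. For $k\ge2$ it also needs the spectrum of one $k\times k$ matrix. The algorithm of [7] diagonalizes a tridiagonal matrix of order $p-1$, at a stated cost of $O(p^2)$.

That algorithm draws $\lambda_2,\dots,\lambda_p$ from (1) with parameters $(n-1,p-1)$. In our normalization, it then takes $\lambda_1$ to be $\max\{\lambda_2,\,x\sum_{i\ge2}\lambda_i/(p-x)\}$ plus an exponential variable whose rate is of order one. The next result shows that a sharper analysis of this scheme could not give Theorem 1.

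**Proposition 1.** *Let $k=1$, $\beta\in\{1,2\}$ and $p/n\to\gamma\in(0,1]$, and fix $x>(1+\sqrt\gamma)^2$. The estimator $L_{\rm HX}$ of [7] satisfies*
$$
\liminf_{n\to\infty}\frac{\operatorname{var}(L_{\rm HX})}{\alpha^2}\ge\exp\Big\{\frac{\beta(x-1-\gamma)^2}{2\gamma}\Big\}-1>e^{2\beta}-1.
$$

*Proof.* Let $\Xi=\sqrt{b/(np)}\,(\sum_i\lambda_i-np)$. Under (1), the trace has law $\mathrm{Ga}(np)$ and is independent of $U^1_{n,p}$. Hence the conditional law of $\Xi$ given $U^1_{n,p}>x$ tends to $\mathcal N(0,1)$.

Under the sampling measure of [7], $\sum_{i\ge2}\lambda_i\sim\mathrm{Ga}\{(n-1)(p-1)\}$. Moreover $\lambda_1/n\to x$ in probability, because $\lambda_2/n\to(1+\sqrt\gamma)^2$. So the law of $\Xi$ tends to $\mathcal N(\delta,1)$, where $\delta=(x-1-\gamma)\sqrt{b/\gamma}$.

For bounded continuous $\phi$, the Cauchy–Schwarz inequality gives
$$
[\mathrm E\{\phi(\Xi)\mid U^1_{n,p}>x\}]^2\le\alpha^{-2}\,\mathrm E_{\rm HX}(L_{\rm HX}^2)\,\mathrm E_{\rm HX}\{\phi(\Xi)^2\}.
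$$
Take $\phi(u)=\min(e^{-\delta u},M)$, and let $n\to\infty$ and then $M\to\infty$. The left side tends to $e^{\delta^2}$ and the last factor tends to $1$. ∎

## 4. Conclusions and extensions

For fixed $k$ and $\beta$, Theorem 1 gives vanishing relative error along every sequence $(n,p,x)$ with $\alpha\to0$. The construction also applies when $\sigma^2$ is known and the target is $\alpha^\circ=\Pr(\lambda_1>t)$.

Take $k=1$ and define $\Lambda,\kappa_j,S_1,\hat y_j$ from $t$ as before. Draw independent $W_j\sim\mathrm{Ga}(\hat y_j)$ and an independent exponential variable $s$ with rate $\rho^\circ=b(t-m-q-1-2S_1)$. Return
$$
L^\circ=\frac{pZ_{p-1}(a_0)}{Z_p(a_0)}\,\frac{(bte^s)^{b(n+p-1)}e^{-bte^s}}{\rho^\circ e^{-\rho^\circ s}}\,D\Big(\frac{W}{te^s}\Big)^\beta\prod_{j=1}^d\frac{\Gamma(b\hat y_j)}{\Gamma(b\bar y_j)}(bW_j)^{\beta\kappa_j}.
$$

**Theorem 2.** *For each $\beta>0$ there are $\alpha_0\in(0,1)$ and $C$ such that, for all $n\ge p\ge2$ and $t>0$ with $\alpha^\circ\le\alpha_0$, the estimator $L^\circ$ is well defined and unbiased, and its relative variance is at most $C/\ln(1/\alpha^\circ)$.*

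In particular, $L^\circ$ is strongly efficient in the proportional regime left open in [9]. Our constants depend on $k$, and the case of growing $k$ is not covered.

## 5. Proofs of Theorems 1 and 2

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\beta$ and $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_j$ for the Schatten norms. Put $z=\sqrt t$ and $\varepsilon=\Lambda^{-1/2}$. Note that $\Lambda\le t$, $n\le(k+1)m$ and $p\le(k+1)q$.

The plan is as follows. Step 1 proves
$$
\ln(1/\alpha)\le C(1+\Lambda),\qquad\text{and}\qquad \ln(1/\alpha)\le Cn^2\ln(nt)\quad\text{if }t\ge1.\tag{5}
$$
Step 2 gives deterministic estimates, from which unbiasedness follows. Steps 3–6 show that, for $\Lambda\ge\Lambda_0$ with $\Lambda_0$ large,
$$
\frac{\operatorname{var}_Q(L)}{\alpha^2}\le
\begin{cases}C/\Lambda,&n\ge\ln^5t,\\ Ct^{-c},&n<\ln^5t.\end{cases}\tag{6}
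$$

These bounds imply Theorem 1. By (5), a small enough $\alpha_0$ forces $\Lambda\ge\Lambda_0$. In the first case of (6), $1/\Lambda\le C/\ln(1/\alpha)$. In the second case, $\ln(1/\alpha)\le C\ln^{11}t$. Finally, under the last assumptions of the theorem, both $t$ and $\Lambda$ are of order $n$.

We will use some elementary facts about $W\sim\mathrm{Ga}(\mu)$ with $\mu\ge1/2$:
$$
\mathrm E|\sqrt W-\sqrt\mu|^{12}\le C,\qquad 0\le\sqrt\mu-\mathrm E\sqrt W\le C/\sqrt\mu,\qquad \mathrm E\ln^2(W/\mu)\le C.\tag{7}
$$
The first follows from $|\sqrt W-\sqrt\mu|\le|W-\mu|/\sqrt\mu$, and the second from $\mathrm E(\sqrt W-\sqrt\mu)^2=2\sqrt\mu(\sqrt\mu-\mathrm E\sqrt W)$. The third follows from the digamma and trigamma formulas for the mean and variance of $\ln W$. By Jensen's inequality it implies $\mathrm E\sqrt{W/\mu}\ge c$.

### Step 1. Lower bounds for $\alpha$

The function $D$ is nonincreasing in each coordinate, because $-\ln D(y)=\sum_{l\ge1}\operatorname{tr}\mathbf J(\sqrt y)^l/l$ in $[0,\infty]$. In (3), bound the indicator below by $\mathbf 1(\bar\lambda>t)\mathbf 1(W_\bullet\le mq)$. Nonincreasing functions of independent variables are positively correlated (Harris's inequality), so
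$$
\alpha\ge\Pr(W_\bullet\le mq)\Pr(\bar\lambda>t)\ge c\Pr(\bar\lambda>t).
$$

We bound the last probability with test vectors, in the spirit of [12]. For the rest of this step, $W_1,\dots,W_{2p-1}$ are the variables of the full $(n,p)$ bidiagonal model. Let
$$
\Upsilon=1+\Lambda,\qquad l=\max\{1,\lfloor(p/\Upsilon)^{1/3}/(2k)\rfloor\},\qquad f_i=\sqrt{\tfrac2{l+1}}\sin\tfrac{\pi i}{l+1}.
$$
Place the unit vector $(f_1,f_1,\dots,f_l,f_l)/\sqrt2$ on each of the first $k$ consecutive blocks of $2l$ coordinates. Let $\Xi$ be the average of the quadratic form of $\mathbf J(\sqrt W)$ over these $k$ orthonormal vectors. Ky Fan's inequality and Jensen's inequality give $\bar\lambda\ge\Xi^2$.

We have $\Xi=\sum_jc_j\sqrt{W_j}$ with at most $2kl$ terms, $0\le c_j\le2/l$ and $1\le\sum_j c_j\le2$. Since $\sum_i f_if_{i+1}=\cos\{\pi/(l+1)\}$, (7) yields
$$
\mathrm E\Xi\ge\sqrt n+\sqrt p-C\sqrt p/l^2-Cl/\sqrt p,\qquad \operatorname{var}\Xi\le C/l.
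$$
Let $h_0=(z-\sqrt{t_+})_+$. The inequalities $t-t_\pm\ge z(z-\sqrt{t_\pm})$, valid for $t>t_+$, give $\Lambda\ge h_0^{3/2}(h_0+2\sqrt q)^{1/2}$. Hence $h_0^2\le\min(\Lambda,\Lambda^{4/3}q^{-1/3})$ and $lh_0^2\le C\Upsilon$. Since also $l^3\le p\le C\Upsilon l^3$, we get $z-\mathrm E\Xi\le C\sqrt{\Upsilon/l}$.

Now multiply each $\sqrt{W_j}$ occurring in $\Xi$ by $1+\varsigma/\sqrt{\mathrm EW_j}$, where $\varsigma>0$, and call the resulting law $\tilde P$. Each such change has relative entropy at most $2b\varsigma^2$. The variable $\Xi$ increases by $\varsigma\sum_j c_j\sqrt{W_j/\mathrm EW_j}$, which is at least $c\varsigma$ with probability at least $c$ by the Paley–Zygmund inequality. If $\varsigma$ is a large multiple of $\sqrt{\Upsilon/l}$, Chebyshev's inequality therefore gives $\tilde P(\Xi>z)\ge c$. The entropy inequality $\tilde P(E)\ln\{1/P(E)\}\le\mathrm{KL}(\tilde P\|P)+\ln2$ now shows that
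$$
\Pr(\bar\lambda>t)\ge e^{-C(1+\Lambda)}.\tag{8}
$$
This proves the first part of (5).

For the second part, note that $\lambda_1\ge W_1$. So $U^k_{n,p}>x$ holds if $W_1\ge1$ and $\sum_{j\ge2}W_j<1/(kt)$. With $a'=bn(p-1)$ and $t\ge1$, this event has probability at least $c\{b/(kt)\}^{a'}/\Gamma(a'+1)$, as required.

### Step 2. Deterministic estimates

Assume $\Lambda\ge4k$. Let $\bar a=\sqrt{\bar y}$, and write $\pm\sqrt{\mu_i}$, $i\le q$, for the eigenvalues of $\mathbf J(\bar a)$. Its row sums show that $\mu_i<t_+$. Define
$$
\mathbf G=\{zI-\mathbf J(\bar a)\}^{-1},\qquad \mathbf K(a)=\mathbf G^{1/2}\mathbf J(a)\mathbf G^{1/2},\qquad \bar{\mathbf K}=\mathbf K(\bar a),\qquad \mathbf K_j=\mathbf K(e_j),
$$
where $e_j$ is the $j$th coordinate vector. Let $H_{jl}=\operatorname{tr}(\mathbf K_j\mathbf K_l)$, so that $a^\top\mathbf Ha=\|\mathbf K(a)\|_2^2$. Also put
$$
\mathbf T=\operatorname{diag}(\kappa_j/\bar y_j),\qquad \tau=z/\omega\le\varepsilon,\qquad r=\frac xp=\frac{kt}{mq+kt}.
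$$
Differentiating the determinant gives $\kappa_j=\bar a_jG_{j,j+1}$. Hence $S_1=\frac12\operatorname{tr}\bar{\mathbf K}=\sum_i\mu_i/(t-\mu_i)$.

The $\mu_i$ are the eigenvalues of the tridiagonal matrix with diagonal entries $m+q+1-2i$ and squared off-diagonal entries $(m-i)(q-i)$. Read backwards, this is the Jacobi matrix of the Laguerre polynomials with parameter $m-q$. So $P(t)=\prod_i(t-\mu_i)$ solves $tP''+(m-q+1-t)P'+qP=0$ [18, §5.1]. Substituting $tP'/P=q+S_1$ shows that $S_2=-t\,dS_1/dt$. Therefore
$$
S_2=\sum_i\frac{t\mu_i}{(t-\mu_i)^2},\qquad \operatorname{tr}\bar{\mathbf K}=2S_1,\qquad \|\bar{\mathbf K}\|_2^2=4S_2-2S_1.\tag{9}
$$

**Lemma 1.** *If $\Lambda\ge4k$, the following hold.*

*(a) $S_1\le\sqrt{mq}$, $\ S_1\le S_2\le\varepsilon^2mq$, $\ bm\le A_0\le A\le C\min(mq,\varepsilon^2\omega^2)$, and $S_2\le C\varepsilon A^{3/2}$.*

*(b) $0\le G_{jl}\le\tau$, $\ \tau\|\mathbf G\|_2\le2\varepsilon$, $\ \|\bar{\mathbf K}\|\le C\varepsilon\sqrt A$, and $\|\bar{\mathbf K}\|_2\le C\sqrt A$.*

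*(c) $0\le T_{jj}\le\varepsilon^2$ and $\|\mathbf T\|_2\le2\varepsilon$.*

*(d) $\|\mathbf K_j\|_1\le2\tau$, $\ \sum_{j,l}\|\mathbf K_j\mathbf K_l\|_2^2\le C\varepsilon^2$, $\ \|\mathbf H\|_2\le C\varepsilon$, and $\|\mathbf H\|\le8\varepsilon^2$.*

*(e) $\rho\ge c(1-r)\omega$, $\ \sqrt A\le C\rho$, and $\sqrt{S_2}\le C\varepsilon\rho$.*

*Proof.* Let $u=t-m-q$ and $Y(t)=u-2S_1$. Then $\omega^2=u^2-4mq$ and $t/(t-t_+)=\varepsilon^2\omega$. The definition of $S_2$ and (9) give
$$
Y^2=\omega^2+4S_2,\qquad Y'=1+2S_2/t.
$$
The function $Y$ has no zero on $[t_+,\infty)$ and tends to $+\infty$, so $Y\ge\omega$ there. It is concave, so $Y'\le Y/(t-t_+)$. Consequently $Y^2\le\omega^2+2tY'\le\omega Y+2\varepsilon^2\omega Y$, and $Y\le3\omega/2$. At $t'=t_++4(t-t_+)$ we have $Y(t')\ge\omega(t')\ge2\omega(t)$. Using concavity again, we obtain
$$
\frac{\omega}{6(t-t_+)}\le Y'\le\frac{3\omega}{2(t-t_+)}.\tag{10}
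$$

(a) Since $Y\ge\omega$, we have $S_1\le2mq/(u+\omega)\le\min(\sqrt{mq},mq/\omega)$. By (9), $S_1\le S_2\le S_1t/(t-t_+)\le\varepsilon^2mq$. This gives $A\le Cmq$. Also $A/b\le t+1+2S_2\le2tY'\le3\varepsilon^2\omega^2$. Finally, $S_2\le\varepsilon m\sqrt{A/\beta}\le C\varepsilon A^{3/2}$.

(b) The Neumann series shows that the entries of $\mathbf G$ are nonnegative and increase with the edge weights. Compare with the two-sided infinite path whose weights alternate between $\sqrt m$ and $\sqrt q$. This gives
$$
G_{jj}\le\frac1{2\pi}\int_0^{2\pi}\frac{z\,d\phi}{u-2\sqrt{mq}\cos\phi}=\tau.
$$
Positive definiteness bounds the other entries. Next, $\|\mathbf G\|_2^2=2(q+S_1+2S_2)/t\le2Y'$, so (10) gives $\tau^2\|\mathbf G\|_2^2\le3\varepsilon^2$.

We also have $\|\mathbf G\|\le2z/(t-t_+)$ and $A/b\ge t_+/2+t(Y'-1)\ge t_+Y'/2$. Therefore
$$
\|\bar{\mathbf K}\|^2\le\frac{4t_+t}{(t-t_+)^2}\le24\varepsilon^2t_+Y'\le C\varepsilon^2A.
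$$
The bound on $\|\bar{\mathbf K}\|_2$ follows from (9).

(c) Let $\mathbf G^{(j)}$ be the resolvent with edge $j$ deleted. The resolvent identity gives $G_{j,j+1}=\bar a_jG^{(j)}_{jj}G_{j+1,j+1}$. Hence $T_{jj}\le\tau G_{jj}$, and (b) applies.

(d) The matrix $\mathbf K_j$ is a sum of two rank-one matrices, each of trace norm $(G_{jj}G_{j+1,j+1})^{1/2}\le\tau$. Each $2\times2$ principal block of $\mathbf G$ has norm at most $2\tau$. Hence $\sum_j\mathbf J(e_j)\mathbf G\mathbf J(e_j)\preceq4\tau I$, that is, $\sum_j\mathbf K_j^2\preceq4\tau\mathbf G$. It follows that
$$
\sum_{j,l}\|\mathbf K_j\mathbf K_l\|_2^2=\Big\|\sum_j\mathbf K_j^2\Big\|_2^2\le C\varepsilon^2.
$$
Since $\mathbf K_j\mathbf K_l$ has rank at most two, $H_{jl}^2\le2\|\mathbf K_j\mathbf K_l\|_2^2$, which bounds $\|\mathbf H\|_2$. The entries of $\mathbf H$ are nonnegative, and its row sums satisfy $\operatorname{tr}\{\mathbf K_j\mathbf K(1,\dots,1)\}\le4\tau\|\mathbf G\|\le8\varepsilon^2$. This bounds $\|\mathbf H\|$.

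(e) From $np=mq+k(m+q+k)$ we get $nx/k=(1-r)t+r(m+q+k)$. Both $1$ and $tS_1/(mq)$ are at most $t/(t-t_+)=\varepsilon^2\omega$. Hence
$$
\frac\rho{bk}=(1-r)\Big(Y-k-\frac{2ktS_1}{mq}\Big)\ge(1-r)\omega(1-3k\varepsilon^2)\ge\frac{(1-r)\omega}4.
$$
If $t\le8mq$, then $1-r\ge c$ and $\rho\ge c\omega$. If $t>8mq$, then $\omega\ge t/2$ and $\rho\ge cmq$. In both cases (a) gives the remaining claims. ∎

In particular, $\rho>0$ and $\bar y_j/2\le\hat y_j\le\bar y_j$. So Algorithm 1 is well defined, and it is unbiased by (4).

### Step 3. The form of the weight

Let $f(a)=-\ln\det\{I-\mathbf J(a)/z\}$ where this matrix is positive definite, and $f(a)=\infty$ elsewhere. For $a\in(0,\infty)^d$, define
$$
R(a)=f(a)-f(\bar a)-2\sum_j\kappa_j\ln(a_j/\bar a_j)=R_1(a)+R_2(a),
$$
where, with $\varphi(u)=u-1-\ln u$,
$$
R_1(a)=-\ln\det\{I-\mathbf K(a-\bar a)\}-\operatorname{tr}\mathbf K(a-\bar a),\qquad R_2(a)=2\sum_j\kappa_j\varphi(a_j/\bar a_j).
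$$
We set $R_1=\infty$ where $f=\infty$. Both $R_1$ and $R_2$ are convex and nonnegative. Put
$$
\chi=\sqrt y,\quad v_i=s+\ln\nu_i,\quad \theta_i=e^{-v_i/2}-1,\quad \chi_\theta=(1+\theta)\chi,\quad \xi=\rho s,\quad \eta=\sqrt A\,\zeta.
$$
Then $D(y/\ell_i)=e^{-f(\chi_{\theta_i})}$ and $\sum_iv_i=ks-\psi$. The choices of $\hat y$, $\rho$ and $A_0$ cancel the linear terms, leaving
$$
L=\text{const}\cdot V\,\frac{g_0}{g},\qquad V=\exp\Big\{\beta S_2\psi-R_0(s)-\beta\sum_{i=1}^kR(\chi_{\theta_i})\Big\},\tag{11}
$$
where $R_0(s)=bnp\{\ln(1-r+re^s)-rs\}\ge0$.

For $s\ge0$ we have $R_0''(s)\le bnp\,r(1-r)e^s$. By Lemma 1(e), $np\,r(1-r)/\rho^2\le Ct/\omega^2\le C\varepsilon^2$. Hence
$$
R_0(s)\le C\varepsilon^2\xi^2\qquad(0\le s\le1).\tag{12}
$$

Let $V^*$ be any positive constant multiple of $V$, and set $\mathcal I=\mathrm E_Q\{(V^*-1)^2g_0^2/g^2\}$. Since $\mathrm E_Q(g_0/g-1)^2\le\varepsilon^2/(1-\varepsilon^2)$, we have $\mathrm E_Q(V^*g_0/g-1)^2\le2\mathcal I+3\varepsilon^2$. If this bound is at most $1/4$, then $\mathrm E_Q(V^*g_0/g)\ge1/2$ and
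$$
\operatorname{var}_Q(L)/\alpha^2\le8\mathcal I+12\varepsilon^2.\tag{13}
$$

We also record some facts about $\zeta$. Write $\ln\nu=(\ln\nu_i)_{i\le k}$. From the definitions and the identity $\psi=\sum_i\varphi(\nu_i)$,
$$
c|\zeta|\le\max_i|\ln\nu_i|\le2|\zeta|,\qquad \psi\ge c\min(|\zeta|^2,|\zeta|),\qquad \Delta(\nu)^\beta\le C|\zeta|^{bk(k-1)}.\tag{14}
$$
For bounded $\zeta$, we have $\psi=\frac12|\ln\nu|^2+O(|\zeta|^3)$. By Stirling's formula, for every $a\ge b$,
$$
c\le N(a)\,a^{(k-1)(1+bk)/2}\le C.\tag{15}
$$

### Step 4. Concentration of the remainder

In Steps 4 and 5 we assume $\Lambda\ge\Lambda_0$ and $n\ge\ln^5t$. Taking $\Lambda_0$ large then makes $\varepsilon$ small and makes $n$ and $A$ large. Expectations in this step are over $W$ under $Q$. Let $h=\chi-\bar a$.

**Lemma 2.** *We have $\mathrm Eh_j^{12}\le C$ for every $j$, and*
$$
\mathrm E\|\mathbf K(h)\|_4^4+\mathrm E|\mathbf Hh|^2+\mathrm E|\mathbf Th|^2\le C\varepsilon^2,\qquad 
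\mathrm E[\operatorname{tr}\{\mathbf S\mathbf K(h)\}]^2\le C\varepsilon^2A\quad\text{for }\mathbf S\in\{I,\bar{\mathbf K}\}.
$$

*Proof.* The bound on $\mathbf Th$ follows from the bound on $h_j$ and Lemma 1(c). For the others, let
$$
X=\sqrt W-\mathrm E\sqrt W,\qquad \delta=\mathrm E\sqrt W-\bar a,\qquad \varrho=\sqrt{mq}\big/\mathrm E\sqrt{W_\bullet}.
$$
Since $W_\bullet$ is independent of $\chi$, we have $\chi=\varrho\,\mathrm E(\sqrt W\mid\chi)$. Thus
$$
h=\mathrm E\{\varrho X+(\varrho-1)\bar a+\varrho\delta\mid\chi\}.
$$
Here $\mathrm EW_\bullet=mq-2kS_1$, so (7) and Lemma 1(a) give $|\varrho-1|\le C/\sqrt{mq}$. Each quantity to be bounded is a moment of a seminorm of $h$. By the conditional Jensen inequality, it suffices to prove the bounds with $h$ replaced by each of $X$, $\bar a/\sqrt{mq}$ and $\delta$. We use $\|\mathbf S\|_2\le C\sqrt A$ and, for any vector $a$,
$$
\|\mathbf K(a)\|_4\le\|\mathbf K(a)\|_2\le C\varepsilon|a|,\qquad |\mathbf Ha|\le C\varepsilon\|\mathbf K(a)\|_2.\tag{16}
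$$

*The vector $X$.* Its coordinates are independent and centered, with bounded twelfth moments. In the expansion of $\mathrm E\operatorname{tr}(\sum_jX_j\mathbf K_j)^4$, only terms whose indices pair up survive. Each is at most $C\|\mathbf K_j\mathbf K_l\|_2^2$ in absolute value, so the sum is at most $C\varepsilon^2$. Also $\mathrm E|\mathbf HX|^2\le C\|\mathbf H\|_2^2\le C\varepsilon^2$. By (16), the linear form $a\mapsto\operatorname{tr}\{\mathbf S\mathbf K(a)\}$ has norm at most $C\varepsilon\sqrt A$, which gives the trace bound.

*The vector $\bar a/\sqrt{mq}$.* Its coordinates are at most $1$, and $\|\bar{\mathbf K}\|_2/\sqrt{mq}\le2\varepsilon$. The bounds follow from (16) and the Cauchy–Schwarz inequality.

*The vector $\delta$.* By (7) and Lemma 1(b), $|\delta_j|\le C(1+\kappa_j)/\bar a_j\le C(1/\bar a_j+\tau)\le C$. Given $u\in(0,1]$, write $\delta=\delta'+\delta''$, where $\delta'$ keeps the coordinates with $\bar a_j\le u/\tau$. Each integer occurs at most twice among the $\bar y_j$. Therefore $\sum_j|\delta'_j|\le C\min(u/\tau,\sqrt q)$, while $\max_j|\delta''_j|\le C\tau/u$. It follows that
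$$
\|\mathbf K(\delta')\|_1\le C\min(u,\varepsilon\sqrt q),\qquad \|\mathbf K(\delta'')\|_2\le\|\mathbf J(\delta'')\|\,\|\mathbf G\|_2\le C\varepsilon/u.
$$
Taking $u=\sqrt\varepsilon$ gives $\|\mathbf K(\delta)\|_2\le C\sqrt\varepsilon$. By (16), this bounds $\|\mathbf K(\delta)\|_4$ and $|\mathbf H\delta|$ as required. Taking $u=1$ gives
$$
|\operatorname{tr}\{\mathbf S\mathbf K(\delta)\}|\le C\|\mathbf S\|\min(1,\varepsilon\sqrt q)+C\varepsilon\|\mathbf S\|_2\le C\varepsilon\sqrt A
$$
for both choices of $\mathbf S$. ∎

**A Poincaré inequality.** The Wright–Fisher spectral gap inequality [17] states that a Dirichlet vector $\mathsf U$ with positive parameters $a_j$ satisfies
$$
\operatorname{var}\phi(\mathsf U)\le\Big(\sum_ja_j\Big)^{-1}\mathrm E\Big\{\sum_j\mathsf U_j(\partial_j\phi)^2-\Big(\sum_j\mathsf U_j\partial_j\phi\Big)^2\Big\}
$$
for $C^1$ functions $\phi$. Under $Q$, the parameters of $y/(mq)$ sum to at least $bmq/2$. Apply the inequality to $\Phi(\sqrt{y+\epsilon})$ and let $\epsilon\downarrow0$. For every $\Phi\in C^1(\mathbb R^d)$, this gives
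$$
\operatorname{var}\Phi(\chi)\le\beta^{-1}\mathrm E|\nabla\Phi(\chi)|^2.\tag{17}
$$

We need a version of the usual passage from a Poincaré inequality to exponential moments [2]. If $\mathrm E\Phi(\chi)=0$ and $|\nabla\Phi|^2\le\beta/8$, then
$$
\mathrm E(e^{\Phi(\chi)}-1)^2\le C\,\mathrm E|\nabla\Phi(\chi)|^2.\tag{18}
$$
To see this, let $\mu$ be a median of $\Phi(\chi)$. A median lies within one standard deviation of the mean. Hence (17) gives $\mu^2\le\beta^{-1}\mathrm E|\nabla\Phi|^2\le1/8$ and
$$
\mathrm E(e^{\Phi-\mu}-1)^2\le2\operatorname{var}e^{\Phi-\mu}\le\tfrac2\beta\mathrm E\{|\nabla\Phi|^2e^{2(\Phi-\mu)}\}\le\tfrac4\beta\mathrm E|\nabla\Phi|^2+\tfrac12\mathrm E(e^{\Phi-\mu}-1)^2.
$$
These two bounds imply (18).

**A Lipschitz minorant.** The function $R$ is not Lipschitz. However, large weights come only from its lower deviations, and lower deviations of convex functions are known to be better behaved than upper ones; compare [16]. We use this through a convex minorant.

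Define $\tilde\varphi$ on $\mathbb R$ by $\tilde\varphi(1)=0$ and $\tilde\varphi'(u)=1-1/\max(u,1/4)$. Let $\tilde R_2$ be $R_2$ with $\tilde\varphi$ in place of $\varphi$, and put $\tilde R=R_1+\tilde R_2$. With $c_0=1/(6k\sqrt\beta)$, set
$$
\underline R(a)=\inf_{a'\in\mathbb R^d}\{\tilde R(a')+c_0|a-a'|\},\qquad M(\theta)=\mathrm E\,\underline R(\chi_\theta).
$$
The function $\underline R$ is convex and $c_0$-Lipschitz, and $0\le\underline R\le\tilde R\le R$. It equals $\tilde R$ on the open set $\mathcal O=\{\tilde R<\infty,\ |\nabla\tilde R|<c_0\}$. The infimum is attained at some $a'$, and every subgradient of $\underline R$ at $a$ is a subgradient of $\tilde R$ at $a'$. So the subgradient is unique and $\underline R$ is $C^1$. The function $M$ is convex.

**Lemma 3.** *Let $\theta\in[-1/2,1]$, and suppose that $w=1+\sqrt A|\theta|\le\varepsilon^{-1/4}$. Then*
$$
\mathrm E|\nabla\underline R(\chi_\theta)|^2+\mathrm E\min\{1,(R-\underline R)(\chi_\theta)\}\le C\varepsilon^2w^2,\tag{19}
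$$
$$
|M(\theta)-M(0)-2S_2\theta^2|\le C\varepsilon w^3,\qquad 0\le M(0)\le C\varepsilon\sqrt A.\tag{20}
$$

*Proof.* Write $\mathbf B_\theta=\mathbf K(\chi_\theta-\bar a)=(1+\theta)\mathbf K(h)+\theta\bar{\mathbf K}$. Since $\|\bar{\mathbf K}\|_4^2\le\|\bar{\mathbf K}\|\|\bar{\mathbf K}\|_2\le C\varepsilon A$, we have
$$
\|\mathbf B_\theta\|_4\le2\|\mathbf K(h)\|_4+Cw\sqrt\varepsilon.\tag{21}
$$
By Lemma 2, $\|\mathbf B_\theta\|_4\le1/2$ outside an event of probability at most $C\varepsilon^2$.

When $\|\mathbf B_\theta\|_4\le1/2$, the derivative of $R_1$ at $\chi_\theta$ in a unit direction $a$ is
$$
a^\top\mathbf H(\chi_\theta-\bar a)+\operatorname{tr}\{\mathbf B_\theta^2(I-\mathbf B_\theta)^{-1}\mathbf K(a)\}.
$$
The second term is $O(\varepsilon)$ by (16). Since $|\tilde\varphi'(u)|\le4|u-1|$, we obtain
$$
|\nabla\tilde R(\chi_\theta)|\le|\mathbf H(\chi_\theta-\bar a)|+8|\mathbf T(\chi_\theta-\bar a)|+C\varepsilon.
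$$
Lemma 1 gives $|\mathbf H\bar a|^2\le C\varepsilon^2A$ and $|\mathbf T\bar a|^2\le\varepsilon^2S_1\le C\varepsilon^2A$. By Lemma 2, the right side has second moment at most $C\varepsilon^2w^2$. Hence $Q(\chi_\theta\notin\mathcal O)\le C\varepsilon^2w^2$. Since $|\nabla\underline R|\le c_0$, the gradient bound in (19) follows.

To finish (19), we bound $R_2-\tilde R_2$. We have $0\le(\varphi-\tilde\varphi)(u)\le|\ln u|\mathbf 1(u<1/4)$, and $(1+\theta)\sqrt{y_j}/\bar a_j<1/4$ implies $|h_j|>\bar a_j/2$. The latter event has probability at most $C\bar y_j^{-6}$. Applying (7) to $W_j$ and $W_\bullet$ gives $\mathrm E\ln^2(y_j/\bar y_j)\le C$. By the Cauchy–Schwarz inequality,
$$
\mathrm E(R_2-\tilde R_2)(\chi_\theta)\le C\sum_j\kappa_j\bar y_j^{-3}\le C\varepsilon^2\sum_j\bar y_j^{-2}\le C\varepsilon^2.
$$
This proves (19).

The claims in (20) are deterministic, so we may prove them at one well-chosen sample point. Note that $\mathrm E\tilde R_2(\chi)\le C\operatorname{tr}\mathbf T\le C\varepsilon\sqrt A$. By Lemma 2, (17), (19) and Markov's inequality, the following hold together with positive probability when $C$ is large:
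$$
\|\mathbf K(h)\|_4^2\le C\varepsilon,\qquad |\operatorname{tr}\mathbf K(h)|+|\operatorname{tr}\{\bar{\mathbf K}\mathbf K(h)\}|+\tilde R_2(\chi)\le C\varepsilon\sqrt A,
$$
$$
|\underline R(\chi_u)-M(u)|+(R-\underline R)(\chi_u)\le C\varepsilon w\qquad\text{for }u\in\{0,\theta\}.
$$
Fix such a point. There $R_1(\chi)\le\|\mathbf K(h)\|_2^2\le\sqrt{2q}\,\|\mathbf K(h)\|_4^2\le C\varepsilon\sqrt A$. Taking $\theta=0$ gives the bound on $M(0)$.

For $u$ between $0$ and $\theta$, (21) gives $\|\mathbf B_u\|_4^2\le C\varepsilon w^2\le1/4$, and
$$
\frac d{du}R(\chi_u)=\operatorname{tr}\{(I-\mathbf B_u)^{-1}\mathbf K(\chi)\}-\frac{2S_1}{1+u}.
$$
Here $\mathbf B_u=\mathbf K(h)+u\mathbf K(\chi)$ and $\mathbf K(\chi)=\bar{\mathbf K}+\mathbf K(h)$. By (9), up to errors $O(\varepsilon\sqrt A)$, the traces of $\mathbf K(\chi)$, $\mathbf K(h)\mathbf K(\chi)$ and $\mathbf K(\chi)^2$ are $2S_1$, $0$ and $4S_2-2S_1$. Expand $(I-\mathbf B_u)^{-1}=I+\mathbf B_u+\mathbf B_u^2(I-\mathbf B_u)^{-1}$. The last term contributes at most $2\|\mathbf B_u\|_4^2\|\mathbf K(\chi)\|_2\le C\varepsilon w^2\sqrt A$. Hence
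$$
\frac d{du}R(\chi_u)=4S_2u+O(S_1u^2+\varepsilon w^2\sqrt A)=4S_2u+O(\varepsilon w^2\sqrt A),
$$
where we used $S_1\le C\varepsilon A^{3/2}$. Integrating from $0$ to $\theta$ proves (20). ∎

Applying (20) on $[-A^{-1/2},A^{-1/2}]$, and using the convexity of $M$ outside this interval, we get
$$
M(\theta)-M(0)\ge(2S_2/A-C\varepsilon)\sqrt A\,|\theta|-C\qquad\text{for all }\theta.\tag{22}
$$

### Step 5. The second moment when $n\ge\ln^5t$

Take $V^*=e^{k\beta M(0)}V$. Let $\|\cdot\|_{L^2}$ denote the $L^2$ norm over $y$, with $s$ and $\zeta$ fixed. We factor
$$
V^*=e^{B}\,e^{\Phi(\chi)}\exp\Big\{-\beta\sum_i(R-\underline R)(\chi_{\theta_i})\Big\},\tag{23}
$$
where
$$
B=\beta S_2\psi-R_0(s)-\beta\sum_i\{M(\theta_i)-M(0)\},\qquad \Phi(\chi)=-\beta\sum_i\{\underline R(\chi_{\theta_i})-M(\theta_i)\}.
$$
If all $|v_i|\le1$, then $\theta_i\in[-1/2,1]$ and $|v_i|/3\le|\theta_i|\le|v_i|$. In that case $|\nabla\Phi|^2\le(2k\beta c_0)^2=\beta/9$, so (18) applies.

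Let $\tilde g_0$ and $\tilde g$ be the densities of $\eta=\sqrt A\zeta$ corresponding to $g_0$ and $g$. By (14), (15) and the form of $g_1$,
$$
\tilde g_0\le C(1+|\eta|)^Ce^{-A\psi},\qquad A\psi\ge c|\eta|-C,\qquad \tilde g\ge\max\{\tilde g_0/2,\ c\varepsilon^2(1+|\eta|)^{-2k}\}.\tag{24}
$$
Write
$$
\mathcal I=\iint\|V^*-1\|_{L^2}^2\,\frac{\tilde g_0^2}{\tilde g}\,e^{-\xi}\,d\xi\,d\eta=\mathcal I_1+\mathcal I_2,
$$
where $\mathcal I_1$ is the contribution of the region $\xi+|\eta|\le\ln^2\Lambda$.

*Bound on $\mathcal I_1$.* Put $w=1+\xi+|\eta|$. Lemma 1(e) gives $\sqrt A(s+|v|)\le Cw$. In this region $w\le1+n^{2/5}$, while $A\ge cn$. So $s$, $|\zeta|$ and $|v|$ are at most $1$, and Lemma 3 applies to each $\theta_i$.

By Lemma 1(a), $S_2(|v|^3+|\zeta|^3)\le C\varepsilon w^3$. By Lemma 1(e),
$$
S_2\big||v|^2-|\ln\nu|^2\big|\le C\sqrt{S_2}\,s\cdot\sqrt A\,(s+|\zeta|)\le C\varepsilon w^2.
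$$
Therefore $2S_2\sum_i\theta_i^2=S_2\psi+O(\varepsilon w^3)$. Together with (12) and (20), this gives $|B|\le C\varepsilon w^3\le1$.

For $Y\ge0$ we have $|Xe^{-Y}-1|\le|X-1|+\min(1,Y)$. Applying this to (23), and using (18) and (19), we get $\|V^*-1\|_{L^2}\le C\varepsilon w^3$. By (24), $\mathcal I_1\le C\varepsilon^2$.

*Bound on $\mathcal I_2$.* We claim that for all $s\ge0$ and all $\zeta$,
$$
e^{-A\psi}\|V^*\|_{L^2}\le Ce^{\xi/4-c|\eta|}.\tag{25}
$$

Suppose first that $s\le1/2$ and $|\zeta|\le1/4$. Then $|v_i|\le1$. By (18) and (23), the left side of (25) is at most
$$
C\exp\Big[-A_0\psi-\beta\sum_i\{M(\theta_i)-M(0)\}\Big].
$$
By (14), $A_0\psi\ge c(A_0/A)|\eta|-C$. We also have $c|\zeta|-Cs\le\sum_i|\theta_i|\le C(|\zeta|+s)$, and Lemma 1(e) gives $S_2s/\sqrt A\le C\varepsilon\xi$. So (22) yields
$$
\beta\sum_i\{M(\theta_i)-M(0)\}\ge c(\beta S_2/A)|\eta|-C\varepsilon(\xi+|\eta|)-C.
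$$
Since $A_0+\beta S_2=A$ and $\varepsilon$ is small, (25) follows.

In the remaining cases we use only $R\ge0$ and (20). They bound the left side of (25) by $\exp(-A_0\psi+C\varepsilon\sqrt A)$. Note that $A_0\ge bm\ge c\sqrt A$.

- If $|\zeta|>1/4$, then $A_0\psi\ge c\sqrt A|\zeta|\ge c(\sqrt A+|\eta|)$.
- If $|\zeta|\le1/4$ and $s>1/2$, then $\xi\ge\rho/2\ge c(\sqrt A+|\eta|)$.

In both cases $\xi/4+A_0\psi\ge c(\sqrt A+|\eta|)$, which gives (25).

Combining (24) and (25), we obtain
$$
\mathcal I_2\le C\varepsilon^{-2}\iint_{\xi+|\eta|>\ln^2\Lambda}(1+|\eta|)^Ce^{-\xi/2-c|\eta|}\,d\xi\,d\eta\le C\Lambda e^{-c\ln^2\Lambda}\le C\varepsilon^2.
$$
By (13), the first case of (6) follows.

### Step 6. The second moment when $n<\ln^5t$

Here $t\ge\Lambda_0$ is large and $t_+\le4n\le t/2$. Hence $\varepsilon^2\le4/t$, $S_1\le S_2\le4n^2/t$ and $\rho\ge c$. Take $V^*=V$, and let $\mathrm E_0$ denote expectation when $\zeta$ is drawn from $g_0$. Then $\mathcal I\le2\mathrm E_0(V-1)^2$, and
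$$
|V-1|\le(e^{\beta S_2\psi}-1)+\min\Big\{1,\ R_0(s)+\beta\sum_iR(\chi_{\theta_i})\Big\}.\tag{26}
$$
Since $A\ge3b$, (15) gives $\mathrm E_0e^{b\psi}=N(A-b)/N(A)\le C$. So the first term of (26) has second moment at most $CS_2^2$.

For the second term, note that $R_0(s)\le bnp(1-r)s\le bn^4s/t$. Also $f(\bar a)\ge0$, $v_i\le s+\ln k$ and $D(y/\ell_i)\ge1-\sum_jy_j/\ell_i$. These give
$$
\min\{1,R(\chi_{\theta_i})\}\le\min\Big(1,\frac{2\sum_jy_j}{\ell_i}\Big)+S_1(s+\ln k)+\sum_j\kappa_j|\ln(y_j/\bar y_j)|.\tag{27}
$$
The last two terms have mean at most $CS_1$. Since $\ell_i\ge cte^{-\psi}$, splitting at $\psi=\frac12\ln t$ shows that the first term has mean at most $C(n^2t^{-1/2}+t^{-b/2})$.

The minimum in (26) lies in $[0,1]$, so its second moment is at most its mean. As $n<\ln^5t$, we conclude that $\mathcal I\le Ct^{-c}$. By (13), the second case of (6) follows, and Theorem 1 is proved. ∎

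### Proof of Theorem 2

Take $k=1$. By (8), $\ln(1/\alpha^\circ)\le C(1+\Lambda)$. It therefore suffices to bound the relative variance by $C\varepsilon^2$ for large $\Lambda$.

Parts (a)–(d) of Lemma 1 are unchanged. We have $\rho^\circ=b(Y-1)\ge b\omega/2$, so the estimator is well defined. By part (a), the last two bounds of Lemma 1(e) hold for $\rho^\circ$. Unbiasedness follows from (3) with the indicator replaced by $\mathbf 1(\lambda_1>t)$.

Formula (11) now holds with $y=W$, $\psi=0$ and $R_0(s)=bt(e^s-1-s)$. This function satisfies (12), because $t/(\rho^\circ)^2\le C\varepsilon^2$. Lemma 2 holds with the simpler decomposition $h=X+\delta$. Inequality (17) follows by tensorizing the Laguerre spectral gap inequality $\operatorname{var}\phi(W_j)\le b^{-1}\mathrm E\{W_j\phi'(W_j)^2\}$, which is valid for every shape parameter [2]. The expectations in the proof of (18) are finite because $\sqrt W$ has Gaussian tails. The rest of Steps 4 and 5 uses only these facts and (7), so it gives the bound when $n\ge\ln^5t$.

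When $n<\ln^5t$, we have $\rho^\circ\ge ct$, and so $\mathrm ER_0(s)^2\le C/t^2$. Since $\ell_1\ge t$ and $\mathrm EW_\bullet^2\le Cn^4$, the right side of (27) has second moment at most $Cn^4/t^2$. By (26), $\mathrm E(V-1)^2\le Cn^4/t^2\le C/t\le C\varepsilon^2$. Now (13) completes the proof. ∎
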